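# Frequentist error bars for Sobol indices and integrals from noise-free Matérn kriging on a random design

Claude

*Autonomous unpublished manuscript*

## 1 Abstract

A deterministic code is often replaced by its kriging interpolant, and the kriging covariance then supplies error bars for its integrals and Sobol indices. We ask whether these are confidence intervals for one fixed code. We use a radial Matérn kernel with given regularity $\nu>0$ and length scales, a variance fitted by maximum likelihood, and $n$ independent uniform design points in a box of $\mathbb R^d$. Put $s=\nu+d/2$.

For Hölder weights or input densities, and for almost every sample path of the prior, the error is asymptotically normal at the rate $n^{-s/d}$ and the credible intervals have asymptotically exact coverage. When the weight or density is smooth and supported inside the box, we also obtain results without any prior assumption. For every non-degenerate code in the Sobolev space $H^s$, the intervals have length of order $n^{-s/d-1/2}$ and their coverage tends to one. In the same setting, plain Bayesian quadrature attains the optimal randomized rate on $H^s$ and on the Hölder classes of order $\beta\in(\nu,s)$.

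**Keywords:** Sensitivity analysis, Gaussian process regression, asymptotic normality, deterministic simulators, Sobol index, Bayesian quadrature.

## 2 Introduction

Sobol indices [3] measure the share of the output variance of a code that is due to a group of inputs. For expensive codes they are computed on a Gaussian process surrogate, whose posterior distribution also provides error bars [4, 5, 6]. The same method applied to an integral is Bayesian quadrature [7, 8].

Le Gratiet [1] asked when such an estimator is asymptotically normal conditionally on the code, the code being a sample path of the Gaussian process. He treated an idealized regression model with noisy observations. His theorem, like the earlier one of Janon et al. [2], gives normality when $m\cdot\mathrm{IMSE}\to0$. Here $m$ is the number of Monte-Carlo particles run on the surrogate and IMSE is its integrated mean squared error. This condition makes the surrogate error negligible. Since calls to the surrogate are cheap, however, the surrogate error is usually the one that matters.

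We determine the law of this error for the actual kriging interpolant of a deterministic code. Once the code is fixed, the design is the only source of randomness. The model has no dominated likelihood, so semiparametric Bernstein–von Mises theory [16] does not apply. Moreover, credible sets in infinite dimension can have the wrong coverage at almost every path of the prior [17].

Existing results for noise-free kriging are mostly worst-case bounds.

- With random nodes, the worst-case quadrature error over the unit ball of $H^s$ has order $n^{-s/d}$ [7, 9]. See also [8, Theorem 5.7] and [10].
- With a maximum likelihood variance, the error bar of a function in $H^s$ has order $n^{-s/d-1/2}$. Accordingly, the analysis of Karvonen et al. [11] allows overconfidence by a factor of up to $\sqrt n$.
- The optimal randomized rate is $n^{-s/d-1/2}$, a result going back to Bakhvalov [15]. The extra factor $n^{-1/2}$ has been obtained by reserving part of the sample for a Monte-Carlo correction [12, 13], and by nearest-neighbour rules at low smoothness [14].

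For other Bernstein–von Mises results in probabilistic numerics, see [18].

We show that the unmodified kriging estimator already gains the factor $n^{-1/2}$. Theorem 1 gives asymptotic normality and exact coverage for almost every sample path. For weights supported inside the design region, Theorem 2 shows that the overconfidence allowed by [11] does not occur for a fixed function in $H^s$, and Theorem 3 treats rougher fixed codes. To our knowledge these results are new.

The proofs adapt four known ideas: inequalities for Sobolev functions with many zeros [20], used with a local hole size as in [9]; Agmon's weighted energy estimates [21]; variance bounds from local sensitivities, as in stochastic homogenization [22]; and the near-Gaussianity of typical projections [23].

## 3 Gaussian process regression for deterministic simulators

### 3.1 Kriging on a random design

Let $Q\subset\mathbb R^d$ be a bounded open box. The design $D_n=\{x_1,\dots,x_n\}$ consists of the first $n$ terms of a sequence of independent uniform points of $Q$, with law $\mathbb P_D$. Put
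$$h=(|Q|/n)^{1/d}.$$
We observe $\mathbf z=(f(x_i))_{i\le n}$ without noise. The prior $\mathbb P_Z$ is the centred Gaussian process with covariance $\sigma^2k$, where
$$k(x,\tilde x)=(2\pi)^{-d}\int e^{i\xi\cdot(x-\tilde x)}(1+|\xi|^2)^{-s}\,d\xi,\qquad s=\nu+d/2,\quad\nu>0 .$$
A radial Matérn kernel with one length scale per input reduces to this one by rescaling the axes.

The reproducing kernel Hilbert space is $H=H^s(\mathbb R^d)$, with $\|\phi\|_H^2=\int(1+|\xi|^2)^s|\mathcal F\phi|^2$ for the unitary Fourier transform $\mathcal F$. Norms and inner products without subscript are those of $L^2(dx)$. Weights defined on $Q$ are extended by zero.

With $\mathbf K=[k(x_i,x_j)]$ and $\mathbf k(x)=[k(x,x_i)]$, the interpolant and the maximum likelihood variance are
$$\hat f_n(x)=\mathbf k(x)'\mathbf K^{-1}\mathbf z,\qquad\hat\sigma_n^2=\frac{\mathbf z'\mathbf K^{-1}\mathbf z}{n}=\frac{\|\hat f_n\|_H^2}{n}.$$
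Let $\Sigma_n$ be the operator on $L^2(Q)$ with kernel $k(x,\tilde x)-\mathbf k(x)'\mathbf K^{-1}\mathbf k(\tilde x)$. By the posterior we mean $\mathcal N(\hat f_n,\hat\sigma_n^2\Sigma_n)$. We write $e_n=f-\hat f_n$ and $q_n(g)=\langle g,\Sigma_ng\rangle$.

### 3.2 The effective noise level

**Proposition 1.** *There is a constant $\kappa=\kappa(s,d)\in(0,\infty)$ such that, for every bounded $g$ on $Q$,*
$$h^{-2s}q_n(g)\longrightarrow\kappa\|g\|^2\quad\text{in }L^1(\mathbb P_D).$$

Thus, when $|Q|=1$, the posterior variance of an integral behaves as in the idealized model of [1], with the noise level $\sigma_\varepsilon^2/T$ replaced by $\kappa\sigma^2n^{-2s/d}$. All proofs are in Appendix A.

## 4 Asymptotic normality and coverage

### 4.1 The Sobol indices and their estimators

Let the input $X=(X^1,X^2)$ have a bounded product density $p=p_1\otimes p_2$ on $Q$, both groups of variables being nonempty. Define bounded nonnegative operators on $L^2(Q)$ by
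$$Af=p\,\big(\mathbb E[f(X)\mid X^1=\cdot\,]-\mathbb Ef(X)\big),\qquad Bf=p\,\big(f-\mathbb Ef(X)\big).$$
For a bounded symmetric operator $T$ put
$$V_T(f)=\langle f,Tf\rangle,\qquad\hat V_T=V_T(\hat f_n)+\hat\sigma_n^2\operatorname{tr}(T\Sigma_n).$$
The closed Sobol index of $X^1$ is $S(f)=V_A(f)/V_B(f)$, and the estimator of [4, 5] is $\hat S_n=\hat V_A/\hat V_B$. We treat two targets together.

| Target $\Theta(f)$ | Estimator $\hat\Theta_n$ | Gradient $\psi_f$ | Estimated gradient $\hat\psi_n$ |
|---|---|---|---|
| $\int_Qgf$, with $g\ne0$ | $\int_Qg\hat f_n$ | $g$ | $g$ |
| $S(f)$ | $\hat S_n$ | $2(A-S(f)B)f/V_B(f)$ | $2(A-\hat S_nB)\hat f_n/\hat V_B$ |

The *weight* is $g$ in the first case and $p$ in the second. The error bar is
$$\tau_n=\hat\sigma_n\,q_n(\hat\psi_n)^{1/2}.$$

We call $f$ *non-degenerate* if it is not identically zero on $Q$ and, for the Sobol index, if $V_B(f)>0$ and $0<S(f)<1$. Then $\psi_f\neq0$.

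For the non-degenerate codes of the three theorems below, the posterior law of $(\Theta-\hat\Theta_n)/\tau_n$ tends to $\mathcal N(0,1)$ (Lemma 6). Hence $\hat\Theta_n\pm t\tau_n$ is asymptotically the credible interval of level $2\Phi(t)-1$, where $\Phi$ is the standard normal distribution function.

### 4.2 Theorem on the asymptotic normality

**Theorem 1.** *Let $\nu>0$ and $\sigma>0$, and let the weight be Hölder continuous on $\bar Q$. Then $\mathbb P_Z$-almost every $f$ is non-degenerate and satisfies, under $\mathbb P_D$,*
$$h^{-s}\big(\hat\Theta_n-\Theta(f)\big)\xrightarrow{\ \mathcal L\ }\mathcal N\big(0,\kappa\sigma^2\|\psi_f\|^2\big),\qquad\frac{\hat\Theta_n-\Theta(f)}{\tau_n}\xrightarrow{\ \mathcal L\ }\mathcal N(0,1).$$
*In particular, $\mathbb P_D(|\hat\Theta_n-\Theta(f)|\le t\tau_n)\to2\Phi(t)-1$ for every $t>0$.*

No relation between $\nu$ and $d$ is required, and uniform inputs on $Q$ are allowed. The rate is $n^{-\nu/d-1/2}$, whereas the root mean squared prediction error is $n^{-\nu/d}$ up to logarithms. The randomness of the design is essential: with a fixed design, the coverage at a given $f$ is $0$ or $1$.

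Now let $(X_i,\tilde X_i)_{i\le m}$ be independent copies of $(X,\tilde X)$, where $\tilde X=(X^1,\tilde X^2)$ and $\tilde X^2$ is an independent copy of $X^2$. This sample is independent of the design. Let $S_m(\phi)$ be the empirical covariance of $\phi(X_i)$ and $\phi(\tilde X_i)$ divided by the empirical variance of $\phi(X_i)$. This is the Monte-Carlo estimator of [1]. Its asymptotic variance at $f$ is [2]
$$\Lambda_f=\frac{\operatorname{var}\big(F(\tilde F-S(f)F)\big)}{V_B(f)^2},\qquad F=f(X)-\mathbb Ef(X),\quad\tilde F=f(\tilde X)-\mathbb Ef(X).$$

**Corollary 1.** *In Theorem 1, suppose also that $\nu>d/2$. For $\mathbb P_Z$-almost every $f$ and every sequence $m=m_n\to\infty$,*
$$\frac{S_m(\hat f_n)-S(f)}{\big(\Lambda_f/m+\kappa\sigma^2h^{2s}\|\psi_f\|^2\big)^{1/2}}\xrightarrow{\ \mathcal L\ }\mathcal N(0,1).$$

### 4.3 Theorems for codes that are not drawn from the prior

Sample paths do not belong to $H$, so Theorem 1 says nothing about smooth codes. The next results make no probabilistic assumption on $f$.

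**Theorem 2.** *Let the weight be $C^\infty$ with compact support in $Q$.*

1. *For the integral,*
$$\sup_{\|f\|_H\le1}\mathbb E_D\big(\hat\Theta_n-\Theta(f)\big)^2\le Cn^{-2s/d-1}.$$
2. *For both targets and every non-degenerate $f\in H$, the error is $o_P(n^{-s/d-1/2})$, while $n^{s/d+1/2}\tau_n$ converges in probability to a positive constant. Hence, for every $t>0$,*
$$\mathbb P_D\big(|\hat\Theta_n-\Theta(f)|\le t\tau_n\big)\to1 .$$

*If $f\in H^{s+d/2}(\mathbb R^d)$, part 2 holds for any bounded weight with compact support in $Q$.*

The last sentence covers uniform inputs on a box, provided that the design is drawn in a slightly larger box.

**Theorem 3.** *Let the weight be $C^\infty$ with compact support in $Q$, and let $\nu<\beta<s$. Let $f$ be non-degenerate and equal on $Q$ to a compactly supported function of the Hölder class $C^\beta(\mathbb R^d)$. For the Sobol index, assume also that $\beta>d/2$. Then*
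$$\hat\Theta_n-\Theta(f)=O_P(n^{-\beta/d-1/2}).$$
*For the integral this holds in mean square, uniformly over Hölder balls.*

*Suppose moreover that there are a compact set $Q'\subset Q$ and $c_0>0$ such that, for all small $r>0$,*
$$\inf_{\phi\in H}\big(\|f-\phi\|_{L^1(Q')}+r^s\|\phi\|_H\big)\ge c_0r^\beta.\tag{1}$$
*Then $n^{\beta/d+1/2}\tau_n$ and its inverse are bounded in probability, and*
$$\lim_{t\to\infty}\liminf_{n\to\infty}\mathbb P_D\big(|\hat\Theta_n-\Theta(f)|\le t\tau_n\big)=1 .$$

Condition (1) says that $f$ is no smoother than $\beta$ at any small scale. It plays the role of self-similarity in [19]. The procedure does not use $\beta$, and for integration the rates of Theorems 2 and 3 are optimal among randomized rules [15].

## 5 Examples

### 5.1 Uniform inputs

Let $|Q|=1$ and $p=1$. Then $A$ and $B$ are nested orthogonal projections, so $\|\psi_f\|^2=4S(1-S)/V_B(f)$ with $S=S(f)$. For almost every path,
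$$n^{\nu/d+1/2}(\hat S_n-S)\xrightarrow{\ \mathcal L\ }\mathcal N\Big(0,\frac{4\kappa\sigma^2S(1-S)}{\operatorname{var}f(X)}\Big).$$
For $\nu=5/2$ and $d=5$ the rate is $n^{-1}$.

### 5.2 The critical Monte-Carlo sample size

Under the assumptions of Corollary 1, the two errors are comparable when
$$m\asymp n^{1+2\nu/d}.$$
The sufficient condition $m\cdot\mathrm{IMSE}\to0$ stops at $m\approx n^{2\nu/d}$. For a deterministic code it therefore understates the useful number of particles by a factor of about $n$.

### 5.3 The exponential kernel

Let $d=s=1$ and $g=1$. A gap of length $L$ between design points contributes $L^3/12+O(L^5)$ to $q_n(g)$. The gaps are asymptotically exponential with mean $h$, which gives $\kappa=1/2$.

## 6 Conclusion

On an independent uniform design, the Matérn kriging intervals for integrals and Sobol indices have asymptotically exact coverage at almost every path of the prior. With a smooth weight supported inside the design region, they are asymptotically conservative at every non-degenerate code in $H^s$, and of the right order at the Hölder codes of Theorem 3 that satisfy (1).

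We have not treated tensorised or Gaussian kernels, or estimated regularity and length scales. We do not claim Theorems 2 and 3 for weights that reach the boundary of $Q$.

## A Proofs

Constants $C$ do not depend on $n$, which is taken large. The plan is to bound the influence of one design point, to use translation invariance for a Poisson design on $\mathbb R^d$, and then to return to $D_n$.

### A.1 Functions that vanish on a point set

Let $K=(1-\Delta)^{-s}$, so that $\langle Kg,\phi\rangle_H=\langle g,\phi\rangle$. For a locally finite set $\zeta$, let $Z_\zeta=\{\phi\in H:\phi|_\zeta=0\}$, and let $P_\zeta$ be the orthogonal projection of $H$ onto $Z_\zeta$. We use repeatedly that $Z_\zeta$ is stable under multiplication by smooth functions with bounded derivatives. We also have
$$\|P_\zeta Kg\|_H=\sup\{\langle g,\phi\rangle:\phi\in Z_\zeta,\ \|\phi\|_H\le1\}.\tag{2}$$
For $f\in H$ we have $e_n=P_{D_n}f$. With $u_n=P_{D_n}Kg$, this gives
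$$\langle g,e_n\rangle=\langle u_n,f\rangle_H,\qquad q_n(g)=\|u_n\|_H^2.\tag{3}$$
For $z\notin\zeta$ we have $P_\zeta-P_{\zeta\cup\{z\}}=v_z\otimes v_z$, where $v_z$ is a unit vector of $Z_\zeta$.

Let $|\phi|_{s,\square}$ be the Sobolev–Slobodeckij seminorm of order $s$ on a cube $\square$. For cubes with bounded overlap, $\sum|\phi|_{s,\square}^2\le C\|\phi\|_H^2$. Say that $\zeta$ *fills* $\square$ if each of its $M^d$ congruent subcubes meets $\zeta$. The following is a form of the zeros inequality of [20].

**Lemma 1.** *For a suitable $M=M(s,d)$, if $\zeta$ fills a cube $\square$ of side $r$, then $\sup_\square|\phi|\le Cr^\nu|\phi|_{s,\square}$ for all $\phi\in Z_\zeta$.*

*Proof.* By scaling, take $r=1$. The space $H^s(\square)$ embeds in a Hölder space of some order $a>0$. Hence $\sup|\phi|\le CM^{-a}(\sup|\phi|+|\phi|_{s,\square})$. Choose $M$ large. ∎

Put $\ell=h\log^2n$. Cover $Q$ by cubes of side $\ell$ contained in $\bar Q$, with bounded overlap. Let $\mathcal G_n$ be the event that $D_n$ fills all of them. By a union bound, $\mathbb P(\mathcal G_n^c)$ decays faster than any power of $n$. On $\mathcal G_n$,
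$$\|\phi\|_{L^2(Q)}\le C\ell^s\|\phi\|_H\ \ (\phi\in Z_{D_n}),\qquad\|\Sigma_n\|_{\rm op}\le C\ell^{2s},\qquad\operatorname{tr}\Sigma_n\le C\ell^{2\nu}.\tag{4}$$
The last bound holds because the kriging variance at $x$ is the supremum of $\phi(x)^2$ over the unit ball of $Z_{D_n}$.

### A.2 A weighted energy inequality

Write $s=l+b$ with $l$ an integer and $0\le b<1$. Subordination to the heat kernel gives
$$(1+|\xi|^2)^b=1+\int(1-\cos\xi\cdot y)\,\pi(y)\,dy,\qquad0\le\pi(y)\le C|y|^{-d-2b},$$
where $\pi$ is even, and $\pi=0$ if $b=0$. Therefore, with positive constants $c_\alpha$,
$$\langle\phi,\phi'\rangle_H=\sum_{|\alpha|\le l}c_\alpha\,\mathcal E(\partial^\alpha\phi,\partial^\alpha\phi'),$$
$$\mathcal E(\psi,\psi')=\int\psi\psi'+\tfrac12\iint(\psi_x-\psi_y)(\psi'_x-\psi'_y)\,\pi(x-y)\,dx\,dy .$$
Here $\psi_x=\psi(x)$. The energy density
$$\Gamma f(x)=\sum_{|\alpha|\le l}c_\alpha\Big[(\partial^\alpha f)_x^2+\tfrac12\int\big((\partial^\alpha f)_x-(\partial^\alpha f)_y\big)^2\pi(x-y)\,dy\Big]$$
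satisfies $\int\Gamma f=\|f\|_H^2$.

Fix $\gamma>d/2$, with $\gamma<d/2+b$ if $b>0$. For $z\in\mathbb R^d$ and $R>0$ put
$$\varrho(x)=(R^2+|x-z|^2)^{1/2},\qquad\omega=\varrho^{-\gamma}.$$

**Lemma 2.** *Let $u,f\in H$ and $\phi=\omega u$. With constants independent of $R$ and $z$,*
$$\langle u,\omega\phi\rangle_H\ge\tfrac12\|\phi\|_H^2-C_0\|\varrho^{-s}\phi\|^2,\tag{5}$$
$$|\langle f,\omega\phi\rangle_H|\le C\Big(\int\omega^2\,\Gamma f\Big)^{1/2}\big(\|\phi\|_H+\|\varrho^{-s}\phi\|\big).\tag{6}$$

*Proof.* Call a quantity *small* if, for every $\epsilon>0$, it is at most $\epsilon\|\phi\|_H+C_\epsilon\|\varrho^{-s}\phi\|$.

*Step 1: $\|\varrho^{-a}\partial^\alpha\phi\|$ is small when $0<a\le s-|\alpha|$.* On the unit cube, $\|\partial^\alpha\phi\|\le\epsilon|\phi|_s+C_\epsilon\|\phi\|$. Tile $\mathbb R^d$ by cubes whose side is comparable to $\varrho$ on them, rescale, and sum the squares. This settles the case $a=s-|\alpha|$. For smaller $a$, use $\varrho^{-a}\le\epsilon+C_\epsilon\varrho^{|\alpha|-s}$.

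*Step 2: derivatives of the weight.* Leibniz's rule gives $\partial^\alpha(\omega^{\pm1}\phi)=\omega^{\pm1}\psi^\pm$ with $\psi^\pm=\partial^\alpha\phi+t^\pm$. Each $t^\pm$ is a sum of terms $\mu\,\partial^{\alpha'}\phi$ with
$$|\alpha'|<|\alpha|,\qquad|\mu|+\varrho|\nabla\mu|\le C\varrho^{|\alpha'|-|\alpha|}.$$
By Step 1, $\|t^\pm\|$ is small. This proves the lemma when $b=0$, so assume $b>0$.

Call $(x,y)$ *near* if $|x-y|\le\frac12\min(\varrho_x,\varrho_y)$, and *far* otherwise. Since $\varrho$ is 1-Lipschitz, far pairs satisfy $|x-y|\ge\frac13\max(\varrho_x,\varrho_y)$. Integrating the gradient along segments for near pairs, and using the tail of $\pi$ for far pairs, we obtain
$$\mathcal E(t,t)\le\|t\|^2+C\|\varrho^{1-b}\nabla t\|^2+C\|\varrho^{-b}t\|^2 .$$
By Step 1, $\mathcal E(t^\pm,t^\pm)^{1/2}$ and $\|\varrho^{-b}\psi^\pm\|$ are small.

*Step 3: proof of (5).* Put $\theta=\omega_x/\omega_y$. The difference $\mathcal E(\omega^{-1}\psi^-,\omega\psi^+)-\mathcal E(\psi^-,\psi^+)$ is the integral against $\frac12\pi(x-y)$ of
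$$(1-\theta^{-1})\psi^-_x\psi^+_y+(1-\theta)\psi^-_y\psi^+_x .\tag{7}$$
This expression equals
$$(\theta-1)\big[\psi^-_x(\psi^+_y-\psi^+_x)-\psi^+_x(\psi^-_y-\psi^-_x)\big]-\frac{(\theta-1)^2}{\theta}\,\psi_x^-\psi_y^+ .$$
For near pairs $|\theta-1|\le C|x-y|/\varrho_x$, so $\int_{\rm near}(\theta-1)^2\pi\,dy\le C\varrho_x^{-2b}$. By Cauchy–Schwarz, near pairs contribute at most
$$C\sum_\pm\mathcal E(\psi^\pm,\psi^\pm)^{1/2}\|\varrho^{-b}\psi^\mp\|+C\|\varrho^{-b}\psi^-\|\,\|\varrho^{-b}\psi^+\| .$$

For far pairs, use (7) and the shells $\Omega_i=\{2^iR\le\varrho<2^{i+1}R\}$, which have volume at most $C(2^iR)^d$. Each of the two terms of (7), with $\psi^-$ evaluated in $\Omega_i$ and $\psi^+$ in $\Omega_j$, contributes at most
$$C\,2^{|i-j|(\gamma-d/2-b)}\,\|\varrho^{-b}\psi^-\|_{L^2(\Omega_i)}\|\varrho^{-b}\psi^+\|_{L^2(\Omega_j)} .$$
Since $\gamma<d/2+b$, the sum over $i,j$ is at most $C\|\varrho^{-b}\psi^-\|\,\|\varrho^{-b}\psi^+\|$.

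Summing over $\alpha$, we find that $\langle u,\omega\phi\rangle_H-\|\phi\|_H^2$ is bounded in absolute value by $\delta\|\phi\|_H+\delta^2$ with $\delta$ small. This gives (5).

*Step 4: proof of (6).* By symmetry, restrict the double integral to $\varrho_x\le\varrho_y$. There,
$$|\omega_x\psi^+_x-\omega_y\psi^+_y|\le\omega_x\big[|\psi_x^+-\psi_y^+|+|\psi_x^+|\min(1,\gamma|x-y|/\varrho_x)\big].$$
Apply Cauchy–Schwarz, the bound $\int\min(1,|y|/\varrho_x)^2\pi(y)\,dy\le C\varrho_x^{-2b}$, and Step 2. ∎

### A.3 The Poisson design

Let $0<h\le1$. Let $\eta$ be the union of two independent Poisson processes on $\mathbb R^d$, each of intensity $h^{-d}/2$, and let $\eta_0$ be the first of them.

For $x\in\mathbb R^d$, let $j(x)$ be the least $j\ge0$ such that $\eta_0$ fills the dyadic cube of side $2^jh$ containing $x$. Put $Y(x)=2^{(2s+1)j(x)}$. Since
$$\mathbb P(j(x)>j)\le M^d\exp\big(-\tfrac12(2^j/M)^d\big),$$
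every moment of $Y(x)$ is bounded uniformly in $x$ and $h$. Apply Lemma 1 to the filled cubes of each level and sum over the levels. This gives
$$\int\phi^2/Y\le C_1h^{2s}\|\phi\|_H^2\qquad(\phi\in Z_{\eta_0}).\tag{8}$$
By (2), for every $\zeta\supset\eta_0$,
$$\|P_\zeta Kg\|_H^2\le C_1h^{2s}\int g^2Y.\tag{9}$$

Let $R_z$ be the least $R\ge h$ such that
$$4C_0C_1h^{2s}Y(x)\le(R^2+|x-z|^2)^s\quad\text{for all }x .$$
The function $Y$ is constant on the grid cubes of side $h$. A union bound over these cubes gives $\mathbb P(R_z>th)\le C_at^{d-2sa}$ for all $t\ge1$ and $a\ge1$. So $R_z/h$ also has bounded moments of all orders.

Put $w(x)=(1+|x|^2/h^2)^{-\gamma}$, so that $\int w=Ch^d$.

**Lemma 3 (influence of one point).** *For every locally finite $\zeta\supset\eta_0$, every $z\notin\zeta$, and all $g\in L^2$ and $f\in H$,*
$$\langle Kg,v_z\rangle_H^2\le\mathcal A(z):=Ch^{2s}(R_z/h)^{2\gamma}\,\big(w*(g^2Y)\big)(z),$$
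$$\langle f,v_z\rangle_H^2\le\mathcal B(z):=C(R_z/h)^{2\gamma}\,(w*\Gamma f)(z).$$
*Moreover, $\int_{|x-z|\le h}(P_\zeta Kg)^2\le CR_z^{2s}\mathcal A(z)$.*

*Proof.* Take $R=R_z$. Let $u\in Z_\zeta$ and $\phi=\omega u$. By (8), $C_0\|\varrho^{-s}\phi\|^2\le\frac14\|\phi\|_H^2$. Hence (5) gives
$$\tfrac14\|\phi\|_H^2\le\langle u,\omega\phi\rangle_H .$$
The function $u-R^\gamma\phi$ vanishes on $\zeta\cup\{z\}$, so it is orthogonal to $v_z$. Therefore
$$|\langle u,v_z\rangle_H|\le R^\gamma\|\phi\|_H .$$

If $u=P_\zeta Kg$, then $\langle u,\omega\phi\rangle_H=\int g\omega\phi$, because $\omega\phi\in Z_\zeta$. By (8), $\|\phi\|_H^2\le Ch^{2s}\int g^2\omega^2Y$.

If $u=P_\zeta f$, then $\langle u,\omega\phi\rangle_H=\langle f,\omega\phi\rangle_H$. By (6), $\|\phi\|_H^2\le C\int\omega^2\Gamma f$.

The first two claims follow from $R^{2\gamma}\omega(x)^2\le(R/h)^{2\gamma}w(x-z)$. The last follows from $\int_{|x-z|\le h}u^2\le CR^{2s+2\gamma}\|\varrho^{-s}\phi\|^2$. ∎

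By the inequalities of Hölder and Minkowski, for every finite $a\ge1$,
$$\|\mathcal A(z)\|_{L^a(\mathbb P)}\le C_ah^{2s}(w*g^2)(z),\qquad\|\mathcal B(z)\|_{L^a(\mathbb P)}\le C_a(w*\Gamma f)(z).\tag{10}$$
From now on $u=P_\eta Kg$. Integrating the last claim of Lemma 3 over $z$ gives
$$\mathbb E\|u\|^2\le Ch^{4s}\|g\|^2.\tag{11}$$

**Variance.** The Poincaré inequality for Poisson processes [24, Chapter 18] states that a square integrable functional $F$ satisfies
$$\operatorname{var}F(\eta)\le h^{-d}\int\mathbb E\big(F(\eta\cup\{z\})-F(\eta)\big)^2dz .$$
For bounded $g\in L^2$, Lemma 3 and (10) therefore give
$$\operatorname{var}\langle u,f\rangle_H\le\mathcal I:=h^{-d}\int\|\mathcal A(z)\mathcal B(z)\|_{L^2(\mathbb P)}\,dz\le Ch^{2s+d}\|g\|_\infty^2\|f\|_H^2,\tag{12}$$
$$\operatorname{var}\|u\|_H^2\le Ch^{4s+d}\|g\|_\infty^2\|g\|^2.\tag{13}$$

**Mean.** The operator $\mathbb EP_\eta$ commutes with translations and lies between $0$ and the identity. It is thus a Fourier multiplier with values in $[0,1]$. Write its symbol as $h^{2s}(1+|\xi|^2)^sa_h(h\xi)$, so that
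$$\mathbb E\|u\|_H^2=h^{2s}\int a_h(h\xi)|\mathcal Fg(\xi)|^2d\xi .\tag{14}$$
By (9), $0\le a_h\le C$. Hence the symbol is at most $Ch^t(1+|\xi|^2)^{t/2}$ for each $t\in[0,2s]$, and
$$|\mathbb E\langle u,f\rangle_H|\le Ch^{t_1+t_2}\|g\|_{H^{t_1}}\|f\|_{H^{t_2}}\qquad(t_1,t_2\ge0,\ t_1+t_2\le2s).\tag{15}$$

**Lemma 4.** *There is $\kappa>0$ such that $\sup_{h\le\delta}\operatorname{ess\,sup}_{|\xi|\le\delta}|a_h(\xi)-\kappa|\to0$ as $\delta\to0$.*

*Proof.* Rescale space by $h$ and allow complex functions. If $\eta_1$ is a Poisson process of unit intensity, (14) becomes
$$\int a_h|\mathcal FG|^2=\mathbb E\max_{U\in Z_{\eta_1}}\Big[2\operatorname{Re}\int\bar GU-\int(h^2+|\xi|^2)^s|\mathcal FU|^2\Big].$$
By (9) and (11), the maximizer $U$ satisfies $\mathbb E\int(1+|\xi|^{2s})|\mathcal FU|^2\le C\|G\|^2$.

Let $h,h'\le\delta$ and $|\theta|\le2\delta$. The function $e^{i\theta\cdot x}U$ still vanishes on $\eta_1$. Use it as a competitor in the problem with data $h'$ and $e^{i\theta\cdot x}G$. For every $\epsilon>0$,
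$$(h'^2+|\xi+\theta|^2)^s\le(1+\epsilon)|\xi|^{2s}+C_\epsilon\delta^{2s}.$$
Since $G$ is arbitrary, we obtain for almost every $\xi$
$$a_{h'}(\xi+\theta)\ge a_h(\xi)-C\epsilon-C'_\epsilon\delta^{2s}.$$
Exchange the roles of the two problems and apply Fubini's theorem. Then $|a_{h'}(\xi')-a_h(\xi)|\le C\epsilon+C'_\epsilon\delta^{2s}$ for almost all $\xi,\xi'$ of norm at most $\delta$. This is the Cauchy criterion, so the limit $\kappa$ exists.

For positivity, take $g=1_Q$. Place a fixed smooth nonnegative bump, rescaled by $h$, in each grid cube of $Q$ that misses $\eta$. If there are $N'$ such cubes, the sum $\phi$ of the bumps satisfies $\int\phi=cN'h^d$ and $\|\phi\|_H^2\le CN'h^{d-2s}$. The second bound follows by interpolation between $L^2$ and $H^{l+1}$. As $\mathbb EN'\ge ch^{-d}$, (2) gives $\mathbb E\|u\|_H^2\ge ch^{2s}$. By (14), $\kappa>0$. ∎

### A.4 Return to the finite design

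Take $h=(|Q|/n)^{1/d}$ and couple the designs by
$$\eta_0\cap Q=\{x_1,\dots,x_{N_0}\},\qquad\eta\cap Q=\{x_1,\dots,x_N\}.$$
Here $N_0$ and $N-N_0$ are independent Poisson variables of mean $n/2$, independent of the $x_i$ and of the points outside $Q$. Put
$$\tilde\eta=D_n\cup(\eta\setminus Q),\qquad\tilde u=P_{\tilde\eta}Kg,\qquad\mathcal G=\mathcal G_n\cap\{N_0\le n\}.$$
On $\mathcal G$ we have $\tilde\eta\supset\eta_0$. The probability of $\mathcal G^c$ decays faster than any power of $n$.

**Lemma 5.** *Let $g$ be bounded and vanish outside $Q$.*

1. *If $g$ has compact support in $Q$, then $\|u_n-\tilde u\|_H\le C_g\ell^{2s}$ on $\mathcal G$.*
2. *For $f\in H$, $\ \mathbb E\big[1_{\mathcal G}\langle\tilde u-u,f\rangle_H^2\big]\le C\mathcal I$.*
3. *There is $c\in(0,\frac14]$, independent of $g$, such that $\mathbb E\|u_n-u\|_H^2\le Ch^{2s+2c}\|g\|_\infty^2$.*

*Proof.* (1) Let the support of $g$ be at distance at least $\delta\le1$ from $Q^c$. The norm $\|u_n-\tilde u\|_H$ is the supremum of $\langle g,\phi\rangle$ over unit vectors $\phi\in Z_{D_n}$ orthogonal to $Z_{\tilde\eta}$. Fix such a $\phi$.

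Take cutoffs $\chi,\chi'\in C_c^\infty(Q)$, varying at scale $\delta$, with $\chi'=1$ within a distance of order $\delta$ of the support of $\chi$. Since $\chi^2\phi\in Z_{\tilde\eta}$, we have $\langle\phi,\chi^2\phi\rangle_H=0$. Hence
$$\|\chi\phi\|_H^2=\big\langle\chi'\phi,[\chi,K^{-1}]\chi\phi\big\rangle-\big\langle\phi,(1-\chi')K^{-1}\chi^2\phi\big\rangle .$$
The commutator maps $H^{s-1}$ to $H^{-s}$. The operator $(1-\chi')K^{-1}\chi$ is bounded on $L^2$, because the kernel of $K^{-1}$ is $O(|x|^{-d-2s})$ away from the origin. Both operator norms are bounded by powers of $1/\delta$.

By (4) and interpolation,
$$\|\chi\phi\|\le C\ell^s\|\chi\phi\|_H,\qquad\|\chi\phi\|_{H^{s-1}}\le\|\chi\phi\|_{H^{s-1/2}}\le C\ell^{1/2}\|\chi\phi\|_H .$$
So, for some $a=a(s,d)>0$,
$$\|\chi\phi\|_H\le C\delta^{-a}\big(\ell^{1/2}\|\chi'\phi\|_H+\ell^s\big).$$
Iterate this $\lceil2s\rceil$ times with nested cutoffs, the innermost equal to one on the support of $g$, and apply (4) once more. With a larger $a$,
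$$\|u_n-\tilde u\|_H\le C\delta^{-a}\ell^{2s}\|g\|.\tag{16}$$

(2) The sets $\eta$ and $\tilde\eta$ differ by the points $x_i$ with $i\in I=(\min(n,N),\max(n,N)]$. Add these points one at a time to the smaller set. On $\{N_0\le n\}$, Lemma 3 gives
$$\langle\tilde u-u,f\rangle_H^2\le|N-n|\sum_{i\in I}\mathcal A(x_i)\mathcal B(x_i),\qquad\|\tilde u-u\|_H^2\le\sum_{i\in I}\mathcal A(x_i).\tag{17}$$
On this event, the points $x_i$ with $i\in I$ are uniform conditionally on $(\eta_0,N)$. So the expectation in part 2 is at most
$$|Q|^{-1}\int_Q\mathbb E\big[(N-n)^2\mathcal A(z)\mathcal B(z)\big]dz\le C\mathcal I,$$
by Cauchy–Schwarz and $\mathbb E(N-n)^4\le Cn^2$.

(3) In the same way, the second bound in (17) gives $\mathbb E[1_{\mathcal G}\|\tilde u-u\|_H^2]\le Ch^{2s+d/2}\|g\|_\infty^2$. Split $g$ into its part within distance $\delta$ of $Q^c$ and the rest. By (4) and (16), on $\mathcal G$,
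$$\|u_n-\tilde u\|_H\le C(\delta^{1/2}\ell^s+\delta^{-a}\ell^{2s})\|g\|_\infty .$$
Take $\delta=h^{s/(2a)}$. On $\mathcal G^c$, use $\|u_n-u\|_H\le2\|g\|$. ∎

**Proof of Proposition 1.** Combining (3), (13), (14) and Lemma 5(3),
$$\mathbb E\big|h^{-2s}q_n(g)-\kappa\|g\|^2\big|\le\int|a_h(h\xi)-\kappa|\,|\mathcal Fg(\xi)|^2d\xi+Ch^c\|g\|_\infty^2 .\tag{18}$$
The integral tends to zero by Lemma 4 and the bound $a_h\le C$. ∎

We also record a consequence of (12), (15) and Lemma 5(3). For every $\phi\in H$,
$$h^{-s}\,\mathbb E|\langle u_n,\phi\rangle_H|\le C\big(h^c\|g\|_\infty+h^{1/4}\|g\|_{H^{1/4}}\big)\|\phi\|_H .\tag{19}$$
Thus $h^{-s}u_n$ has norm of order one but is nearly orthogonal to each fixed direction.

### A.5 The error bar

**Lemma 6.** *Let $f$ be continuous on $\bar Q$ and non-degenerate, and let the weight be bounded. Suppose that $\hat\sigma_n=O_P(1)$ and $\|e_n\|_{L^2(Q)}=O_P(h^a)$ for some $a>0$. Then, in probability,*
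$$\frac{\tau_n^2}{\hat\sigma_n^2h^{2s}}\to\kappa\|\psi_f\|^2,$$
*and the posterior law of $(\Theta-\hat\Theta_n)/\tau_n$ converges weakly to $\mathcal N(0,1)$.*

*Proof.* By (4) and the assumptions, $\|\hat\psi_n-\psi_f\|=O_P(h^{a'})$ for some $a'>0$. Hence $q_n(\hat\psi_n-\psi_f)=O_P(\ell^{2s}h^{2a'})=o_P(h^{2s})$. Proposition 1 applied to $\psi_f$ gives the first claim.

The second claim is exact for the integral. For the Sobol index, let $f'=\hat f_n+e'$ be a posterior draw and put $T=A-\hat S_nB$. Since $\hat V_T=0$,
$$V_B(f')\big(S(f')-\hat S_n\big)=\hat V_B\langle\hat\psi_n,e'\rangle+\big[\langle e',Te'\rangle-\hat\sigma_n^2\operatorname{tr}(T\Sigma_n)\big].$$
The bracket is centred, with variance at most $C\hat\sigma_n^4\|\Sigma_n\|_{\rm op}\operatorname{tr}\Sigma_n=o_P(\tau_n^2)$. Moreover $\langle\hat\psi_n,e'\rangle\sim\mathcal N(0,\tau_n^2)$, and $V_B(f')/\hat V_B\to1$ in probability. ∎

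### A.6 Proof of Theorem 1 and Corollary 1

By homogeneity, take $\sigma=1$. The prior has full support in $L^2(Q)$, so it gives no mass to the kernels of the nonzero operators $A$ and $B-A$. Hence almost every $f$ is non-degenerate.

The following facts hold almost surely under $\mathbb P_Z\otimes\mathbb P_D$, and therefore $\mathbb P_D$-almost surely for almost every $f$.

- The event $\mathcal G_n$ holds for all large $n$, by Borel–Cantelli.
- $\|e_n\|_{L^2(Q)}=O(h^{\nu/2})$, by (4), Gaussian moment bounds and Borel–Cantelli.
- $\hat\sigma_n^2-1=O(n^{-1/2}\log n)$, because $n\hat\sigma_n^2$ has the $\chi^2_n$ law.
- $\hat f_n\to f$ uniformly, by martingale convergence in $C(\bar Q)$.

**Step 1: a central limit theorem that is uniform in the weight.** Let $J=\lfloor h^{-c/(2d)}\rfloor$, with $c$ from Lemma 5. Divide $Q$ into $J^d$ congruent boxes. Let $E_n$ be the space of functions that are constant on each box, and let $\Pi_n$ be the orthogonal projection onto $E_n$. For $g\in E_n$,
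$$\|g\|_\infty\le CJ^{d/2}\|g\|,\qquad\|g\|_{H^{1/4}}\le CJ^{1/4}\|g\| .\tag{20}$$
The second bound follows from $\|g(\cdot+y)-g\|^2\le C\min(1,J|y|)\|g\|^2$.

Define
$$F_{n,g}(f)=\mathbb E_D\exp\big(ih^{-s}\langle g,e_n\rangle\big).$$
We claim that, for almost every $f$ and every integer $r\ge1$,
$$\sup_{g\in E_n,\ \|g\|\le r}\big|F_{n,g}(f)-e^{-\kappa\|g\|^2/2}\big|\to0 .\tag{21}$$

The prior mean of $F_{n,g}$ is $\mathbb E_D\exp(-h^{-2s}q_n(g)/2)$. By (20), the mass of $|\mathcal Fg|^2$ outside $\{|\xi|\le h^{-1/2}\}$ tends to zero uniformly over these $g$, and so does $h^c\|g\|_\infty^2$. By (18) and Lemma 4, the prior mean is therefore uniformly close to $e^{-\kappa\|g\|^2/2}$.

By (3), (19) and (20), for every $\phi\in H$,
$$|F_{n,g}(f+\phi)-F_{n,g}(f)|\le C_rh^{3c/4}\|\phi\|_H .$$
Gaussian concentration [25, Chapter 4] states that a real measurable function which is $L$-Lipschitz along the Cameron–Martin space deviates from its mean by more than $t$ with probability at most $2e^{-t^2/(2L^2)}$. Applied to the real and imaginary parts, it gives
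$$\mathbb P_Z\big(|F_{n,g}-\mathbb E_ZF_{n,g}|>h^{c/4}\big)\le4\exp(-h^{-c}/C_r).$$

The ball of radius $r$ in $E_n$ has an $h^s$-net with at most $\exp(C_rh^{-c/2}\log n)$ points. A union bound and Borel–Cantelli give (21) on the nets. Moving from $g$ to the nearest net point changes $F_{n,g}(f)$ by at most $\mathbb E_D\min(2,\|e_n\|_{L^2(Q)})$, which tends to zero. This proves (21).

Because (21) is uniform, the weight may now depend on $f$. For almost every $f$, simultaneously for all $\psi\in L^2(Q)$,
$$h^{-s}\langle\Pi_n\psi,e_n\rangle\xrightarrow{\ \mathcal L\ }\mathcal N(0,\kappa\|\psi\|^2).\tag{22}$$

**Step 2: the integral.** As $g$ is Hölder, $\|g-\Pi_ng\|\le CJ^{-a}$ for some $a>0$. Given a design in $\mathcal G_n$, the variable $\langle g-\Pi_ng,e_n\rangle$ is centred Gaussian with variance at most $C\ell^{2s}J^{-2a}$. By Borel–Cantelli it is almost surely $o(h^s)$. Then (22) gives the first limit of the theorem.

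**Step 3: the Sobol index.** For $T\in\{A,B\}$, write
$$V_T(f)-V_T(\hat f_n)-\operatorname{tr}(T\Sigma_n)=2\langle\Pi_nTf,e_n\rangle+\mathcal R_n,$$
$$\mathcal R_n=2\langle(1-\Pi_n)Tf,e_n\rangle-\langle Te_n,e_n\rangle-\operatorname{tr}(T\Sigma_n).$$

Fix a design in $\mathcal G_n$. The cross-covariance of $f$ and $e_n$ is $\Sigma_n$, so
$$\mathbb E_Z\mathcal R_n=-2\operatorname{tr}(\Pi_nT\Sigma_n)=O(J^d\ell^{2s}).$$
If $W$ is centred and jointly Gaussian with $e_n$, the variance formula for Gaussian quadratic forms gives
$$\operatorname{var}\langle W,e_n\rangle\le2\|\Sigma_n\|_{\rm op}\,\mathbb E\|W\|^2 .$$
The process $Tf$ is Hölder in mean square, so $\mathbb E_Z\|(1-\Pi_n)Tf\|^2\le CJ^{-2a}$ for some $a>0$. Also $\mathbb E_Z\|Te_n\|^2\le C\ell^{2\nu}$. Since $J^d\le h^{-1/8}$ and $s>1/2$, we get $\mathbb E_Z\mathcal R_n^2\le Ch^{2s+a'}$ for some $a'>0$.

All moments of a Gaussian polynomial of degree two are controlled by its second moment [25, Chapter 5]. Borel–Cantelli therefore gives $\mathcal R_n=o(h^s)$ almost surely. Estimating the variance adds the term
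$$(\hat\sigma_n^2-1)\operatorname{tr}(T\Sigma_n)=O(h^{d/2}\ell^{2\nu}\log n)=o(h^s).$$
Hence $\hat V_T=V_T(f)-2\langle\Pi_nTf,e_n\rangle+o(h^s)$, and
$$\hat S_n-S(f)=\frac{\hat V_A-S(f)\hat V_B}{\hat V_B}=-\frac{V_B(f)}{\hat V_B}\langle\Pi_n\psi_f,e_n\rangle+o(h^s).$$
Since $\hat V_B\to V_B(f)$, (22) with $\psi=\psi_f$ gives the first limit.

For both targets, the second limit follows from Lemma 6 and $\hat\sigma_n\to1$. ∎

**Proof of Corollary 1.** If $\nu>d/2$, then $S(\hat f_n)-\hat S_n=O(\ell^{2\nu})=o(h^s)$. So Theorem 1 applies to $S(\hat f_n)$.

The estimator $S_m$ is a smooth function of four empirical moments. Because $\hat f_n\to f$ uniformly, the centred empirical moments of $\hat f_n$ and of $f$ differ by terms of conditional variance $o(1/m)$. The delta method gives
$$S_m(\hat f_n)-S(\hat f_n)=S_m(f)-S(f)+o_P(m^{-1/2}).$$
The term $S_m(f)-S(f)$ is independent of the design and asymptotically $\mathcal N(0,\Lambda_f/m)$.

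It remains to check that $\Lambda_f>0$. Otherwise $F(\tilde F-SF)=0$ almost surely, and by symmetry $\tilde F(F-S\tilde F)=0$. As $0<S<1$, this forces $F=0$, a contradiction. ∎

### A.7 Proof of Theorem 2

Let $g$ be bounded with compact support in $Q$. Decompose
$$\langle g,e_n\rangle=\langle u_n-\tilde u,f\rangle_H+\langle\tilde u-u,f\rangle_H+\langle u,f\rangle_H .\tag{23}$$
On $\mathcal G$, the first two terms are controlled by Lemma 5(1) and 5(2). Note that $\ell^{2s}=o(h^{s+d/2})$, because $s>d/2$. The third term is controlled by (12) and (15). On $\mathcal G^c$ we use $|\langle g,e_n\rangle|\le\|g\|\,\|f\|_H$. Altogether,
$$\mathbb E\langle g,e_n\rangle^2\le C_gh^{2s+d}\times\begin{cases}\|f\|_H^2&\text{if }g\in H^{d/2},\\ \|f\|_{H^{s+d/2}}^2&\text{in general.}\end{cases}\tag{24}$$
This proves part 1.

Suppose next that $f=Kg'$ with $g'\in L^2(\mathbb R^d)$. Lemma 5(1) and (9) give
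$$|\langle g,e_n\rangle|\le\|u_n-\tilde u\|_H\|f\|_H+\|\tilde u\|_H\|P_{\tilde\eta}Kg'\|_H=O_P(\ell^{2s}).$$
Such functions form $H^{2s}$, which is dense in $H$ and in $H^{s+d/2}$. By (24) and linearity, $\langle g,e_n\rangle=o_P(h^{s+d/2})$ for every fixed $f$, in either case of (24).

For the Sobol index, expanding $\hat V_T$ with $T=A-S(f)B$ gives
$$\hat V_B\big(\hat S_n-S(f)\big)=-V_B(f)\langle\psi_f,e_n\rangle+O\big(\|e_n\|_{L^2(Q)}^2+\hat\sigma_n^2\operatorname{tr}\Sigma_n\big).\tag{25}$$
Since $\hat\sigma_n^2\le\|f\|_H^2/n$, the remainder is $O_P(\ell^{2s})$ by (4). The gradient $\psi_f$ is bounded with compact support in $Q$, and it belongs to $H^s$ when $p$ is smooth. The previous paragraph therefore applies to $g=\psi_f$.

Finally, the design is almost surely dense in $Q$. So $n\hat\sigma_n^2=\|\hat f_n\|_H^2$ increases to the minimal squared norm of an extension of $f|_Q$, which is positive. Lemma 6 gives the limit of $n^{s/d+1/2}\tau_n$. ∎

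### A.8 Proof of Theorem 3

Expand $f$ in compactly supported wavelets of sufficient regularity [26], so that $f=\sum_{j\ge0}f_j$ with $f_j=\sum_kf_{jk}$. Each $f_{jk}$ is supported within distance $C2^{-j}$ of a point $y_{jk}\in2^{-j}\mathbb Z^d$, with boundedly many terms per point, and
$$|\partial^\alpha f_{jk}|\le C2^{j(|\alpha|-\beta)}\qquad(|\alpha|\le l+1).$$
After multiplying $f$ by a fixed cutoff equal to one on $Q$, we may assume that all supports lie in a fixed bounded set $Q^+$. The definition of $\Gamma$, the choice of $\gamma$ and bounded overlap give
$$\Gamma f_{jk}(x)\le C2^{2j(s-\beta)}(1+2^j|x-y_{jk}|)^{-2\gamma},\qquad\Gamma\Big(\sum_kf_{jk}\Big)\le C\sum_k\Gamma f_{jk}.\tag{26}$$
The second inequality holds for any subfamily of one level.

**Step 1: a substitute in $H$.** Choose $j_0$ with $2^{-j_0}\asymp h$. For a locally finite set $\zeta$, let $f^\zeta$ be the sum of all terms with $j\le j_0$ and of those with $j>j_0$ whose support meets $\zeta$. Then $f^\zeta=f$ on $\zeta$, and $\|f-f^\zeta\|_\infty\le Ch^\beta$.

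For $j\le j_0$, (26) gives $\Gamma f_j\le C2^{2j(s-\beta)}$ and $\|f_j\|_H\le C2^{j(s-\beta)}$. For $j>j_0$ it gives
$$\|f_{jk}\|_H^2\le C2^{-2j(\beta-\nu)},\qquad(w*\Gamma f_{jk})(z)\le C2^{-2j(\beta-\nu)}w(y_{jk}-z).$$
Each point of $\zeta$ retains boundedly many terms per level. We sum over the levels using the subadditivity of $\sqrt\Gamma$. Both series are geometric, because $\nu<\beta<s$. We obtain
$$\|f^\zeta\|_H^2\le Ch^{2(\beta-\nu)}\big(n+\#(\zeta\cap Q^+)\big),\tag{27}$$
$$(w*\Gamma f^\zeta)(z)\le Ch^{2(\beta-\nu)}\Big(1+\sum_{x\in\zeta}w(x-z)\Big).\tag{28}$$
In particular,
$$\|\hat f_n\|_H\le\|f^{D_n}\|_H\le Ch^{\beta-s},\qquad e_n=(f-f^{D_n})+P_{D_n}f^{D_n}.\tag{29}$$

**Step 2: the error.** Let $g\in H^{d/2}$ be bounded with compact support in $Q$. We show that $\mathbb E\langle g,e_n\rangle^2\le C_gh^{2\beta+d}$. By Fatou's lemma, it suffices to prove this for truncations of the wavelet series, with a constant independent of the truncation. So assume $f\in H$, and use (23). By (29), the event $\mathcal G^c$ contributes negligibly.

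The vector $u_n-\tilde u$ is orthogonal to $Z_{\tilde\eta}$. In the first term of (23) we may therefore replace $f$ by $f^{\tilde\eta}$. By Lemma 5(1) and (27), its root mean square on $\mathcal G$ is $O(\ell^{2s}h^{\beta-s})=o(h^{\beta+d/2})$.

Similarly, $\langle f,v_z\rangle_H=\langle f^{\zeta\cup\{z\}},v_z\rangle_H$. For $\eta_0\subset\zeta\subset\eta\cup D_n$, Lemma 3 and (28) allow us to replace $\mathcal B$ by
$$\mathcal B'(z)=C(R_z/h)^{2\gamma}h^{2(\beta-\nu)}\Big(1+\sum_{x\in\eta\cup D_n}w(x-z)\Big).$$
The sum has bounded moments of all orders, since $w\le1$ and $h^{-d}\int w\le C$. With $\mathcal B'$ in place of $\mathcal B$, (10) gives $\mathcal I\le Ch^{2\beta+d}\|g\|^2$.

The inequality $\operatorname{var}\langle u,f\rangle_H\le\mathcal I$ remains valid, and so does Lemma 5(2). Indeed, in the sum defining $\mathcal B'(x_i)$ we may replace the point $x_i$ by an independent copy at the cost of a factor two, and the proof is then unchanged.

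For the mean, apply (15) to each $f_j$ with $t_1=d/2$. Take $t_2=s$ if $j\le j_0$, and $t_2=0$ otherwise, using $\|f_j\|\le C2^{-j\beta}$. The sum over $j$ is $O(h^{\beta+d/2})$. This proves the bound for the integral.

For the Sobol index, $\psi_f\in C^\beta$ has compact support in $Q$, and it lies in $H^{d/2}$ because $\beta>d/2$. By (4) and (29), the remainder in (25) is $O_P(h^{2\beta}\log^{4s}n)=o_P(h^{\beta+d/2})$.

**Step 3: the error bar.** By (4) and (29), Lemma 6 applies. So $\tau_n$ has the order of $h^{s+d/2}\|\hat f_n\|_H$, and (29) gives the upper bound.

For the lower bound, let $\chi\in C_c^\infty(Q)$ equal one on $Q'$. On $\mathcal G$ we have $\chi P_{D_n}f^{D_n}\in Z_{\eta_0}$. By (8), (29) and Cauchy–Schwarz,
$$\|e_n\|_{L^1(Q')}\le Ch^\beta+Ch^s\Big(\int_QY\Big)^{1/2}\|f^{D_n}\|_H=O_P(h^\beta).$$
Apply (1) with $\phi=\hat f_n$ and $r=Lh$:
$$(Lh)^s\|\hat f_n\|_H\ge c_0L^\beta h^\beta-\|e_n\|_{L^1(Q')}.$$
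For a large constant $L$, the right side exceeds $h^\beta$ with probability as close to one as desired. Hence $h^{\beta-s}/\|\hat f_n\|_H=O_P(1)$. Together with Step 2, this shows that $(\hat\Theta_n-\Theta(f))/\tau_n$ is bounded in probability. ∎
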